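# Balancing Bias and Variance with Arbitrary Estimators of a Regression Function

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The bandwidth rule of Eubank and Schucany (1990) rests on a known trade-off between the bias and variance of a kernel smoother, and on a fixed ratio between them at the optimum. We study both when all estimators, linear or not, are admitted.

The main result is a finite-sample converse to the Cramér–Rao inequality. It holds for normal errors of known variance, any fixed design and any closed convex class, with squared error averaged over the design. The information bound for worst-case variance at a given worst-case bias is attained within a factor $(1+\delta)^2$, if the bias may grow by a universal multiple of $1/\delta$ times the root minimax risk. This identifies the optimal trade-off to first order at biases large compared with the minimax error. It also characterizes the convex classes that admit rate-optimal estimators with negligible variance. For some of them the variance is smaller than the risk by a power of the sample size.

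For independent, identically distributed data we show that the optimal ratio survives as an inequality for asymptotically minimax estimators, at certain worst-case functions and along a subsequence of sample sizes. For classes of Besov type with normal errors, we find the trade-off up to constants at small biases as well.

KEY WORDS: bias-variance trade-off; convex class; information inequality; nonparametric regression; spatial adaptation.

## 1. INTRODUCTION

Much of the theory of smoothing is guided by the principle that a good estimator balances bias against variance. The principle is derived for linear smoothers. Once a bandwidth is chosen from the data, however, the estimator is nonlinear and the derivation no longer applies. In this paper we ask how much of the principle belongs to the estimation problem itself.

Suppose that

$$Y_i=m(t_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

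where the errors are independent with mean zero and variance $\sigma^2$. A kernel estimator of $m(t)$ of order $p$ and bandwidth $h$ has, for smooth $m$, variance asymptotically proportional to $\sigma^2/nh$ and squared bias proportional to $h^{2p}$. At a given bias, therefore, its variance is $\sigma^2/n$ times a quantity that does not involve the noise. At the asymptotically optimal bandwidth,

$$\mathit{Var}=2p\,\mathit{Bias}^2. \tag{1.2}$$

Eubank and Schucany (1990) turn these two facts into a local bandwidth selector. They fit the variance and squared bias curves and solve (1.2).

To pose the general problem, take the design fixed, the errors normal and $\sigma>0$ known. Put $\theta=n^{-1/2}(m(t_1),\dots,m(t_n))'$ and $\tau=\sigma/\sqrt n$. The data become $X=\theta+\tau Z$, with $Z$ standard normal in $\mathbb R^n$, and squared Euclidean distance is squared error averaged over the design. Let $\theta$ range over a nonempty closed convex set $\Theta$. This covers Hölder, Sobolev, Besov and total variation constraints, as well as monotonicity and convexity, in any number of covariates. For a square-integrable estimator $T=T(X)$ define

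$$B(T)=\sup_{\Theta}\|E_\theta T-\theta\|,\qquad V(T)=\sup_\Theta E_\theta\|T-E_\theta T\|^2 .$$

The optimal trade-off and the minimax risk are

$$V^*(b)=\inf\{V(T):B(T)\le b\},\qquad R=\inf_T\sup_\Theta E_\theta\|T-\theta\|^2 .$$

Several results on such trade-offs are available. Low (1995) solved the problem for a single linear functional in white noise, where affine estimators suffice. For a whole curve they do not, since local bandwidths and wavelet shrinkage can improve on the rate of every linear smoother (Lepski, Mammen and Spokoiny, 1997; Donoho and Johnstone, 1998). The closest work is that of Derumigny and Schmidt-Hieber (2023). They obtain the integrated trade-off for Sobolev balls up to constants, and show that bias and variance need not balance for the nonconvex class of sparse vectors. For general convex classes, Neykov (2023) found the order of $R$, and Kur, Putterman and Rakhlin (2023) showed that the variance of least squares is at most of this order. Information bounds for biased estimators are studied by Brown and Low (1991) and Hero, Fessler and Usman (1996). Eldar (2004) treats their asymptotic attainment in fixed dimension. We know of no earlier determination of $V^*$ for general convex classes.

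Our approach starts from a quantity in which the noise plays no part. Write $\|\cdot\|_F$ for the Frobenius norm and $\nabla g$ for the Jacobian of $g$, and set

$$D(b)=\inf\Big\{\sup_{\Theta}\|\nabla g(\theta)\|_F^2:\ g\in C^1(\mathbb R^n;\mathbb R^n),\ \sup_\Theta\|g(\theta)-\theta\|\le b\Big\}. \tag{1.3}$$

For a linear smoother $g(\theta)=S\theta$, the quantity minimized is the familiar degrees of freedom $\operatorname{tr}SS'$, which is of order $1/h$ for a kernel. We prove that

$$\frac{\sigma^2}{n}D(b)\le V^*(b),\qquad V^*\big(b+260\sqrt R/\delta\big)\le(1+\delta)^2\frac{\sigma^2}{n}D(b) \tag{1.4}$$

for all $b\ge0$ and $0<\delta\le1$. The first inequality is the Cramér–Rao bound. The second is our main result.

Section 2 constructs the estimator behind (1.4). Section 3 proves (1.4) and a general form of (1.2). Three families of classes are worked out in Section 4, and Section 5 discusses what remains open.

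## 2. A TWO-STAGE ESTIMATOR

Given a map $g$ as in (1.3), one might try $g(X)$. This can fail because nothing is known about $g$ outside $\Theta$, and $X$ is typically far from $\Theta$. Projecting $X$ onto $\Theta$ first would control the variance. But the projection is the least squares estimator, whose error can be of much larger order than $\sqrt R$ (Chatterjee, 2014). We need a first stage that has minimax accuracy and magnifies changes in the data by little more than a factor of one.

Fix $0<\delta\le1$ and put

$$\gamma=\frac{\delta}{2(1+\delta)},\qquad \eta=\frac{20\sqrt R}{\gamma}\le\frac{80\sqrt R}{\delta}.$$

Let $\mathcal N$ be a maximal subset of $\Theta$ whose points are more than $\eta$ apart. Every point of $\Theta$ is then within $\eta$ of $\mathcal N$. For $u\in\mathcal N$ define the shrunken Voronoi cell

$$C_u=\{x\in\mathbb R^n:\langle x-u,v-u\rangle\le\gamma\|v-u\|^2\ \text{ for all }v\in\mathcal N\}.$$

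If $x\in C_u$ and $y\in C_v$, then

$$\langle y-x,v-u\rangle=\|v-u\|^2-\langle x-u,v-u\rangle-\langle y-v,u-v\rangle\ge(1-2\gamma)\|v-u\|^2 .$$

Since $1-2\gamma=1/(1+\delta)$, it follows that $\|v-u\|\le(1+\delta)\|y-x\|$. Thus the cells are disjoint, and the map sending each $C_u$ to $u$ is $(1+\delta)$-Lipschitz on their union.

By the theorem of Kirszbraun (1934), a Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to all of $\mathbb R^n$ with the same constant. Take such an extension and follow it by the projection onto $\Theta$. The result is a map $F:\mathbb R^n\to\Theta$ with

$$\|F(x)-F(y)\|\le(1+\delta)\|x-y\|,\qquad F=u\ \text{ on }C_u. \tag{2.1}$$

Our estimator is

$$T_g=g(F(X)). \tag{2.2}$$

Estimation by pairwise comparisons on a net is classical (Birgé, 1983). What is added here is the margin between the cells, which makes the extension possible.

We use the Gaussian Poincaré inequality repeatedly: $\operatorname{Var}f(Z)\le E\|\nabla f(Z)\|^2$ for real Lipschitz $f$. For the uniform distribution on a box with sides at most $2s$, the same inequality holds with the right side multiplied by $(2s/\pi)^2$. See Bakry, Gentil and Ledoux (2014, Chapter 4).

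## 3. GENERAL PROPERTIES

We begin with the principal result, in the normal model of Section 1.

**Theorem 1.** *Let $\Theta\subset\mathbb R^n$ be nonempty, closed and convex, and let $b\ge0$ and $0<\delta\le1$.*

*(i) Every estimator with $B(T)\le b$ has $V(T)\ge\tau^2D(b)$.*

*(ii) If $g\in C^1$ satisfies $\sup_\Theta\|g(\theta)-\theta\|\le b$ and $\sup_\Theta\|\nabla g\|_F^2\le d$, then*

$$B(T_g)\le b+260\sqrt R/\delta,\qquad V(T_g)\le(1+\delta)^2\tau^2d .$$

*Consequently (1.4) holds.*

The constants do not depend on the sample size, the design or the class, and one first stage $F$ serves for every $g$. The Cramér–Rao inequality uses only the first derivative of the mean of an estimator, and higher derivatives generally give stronger bounds. The Theorem says that these further obstructions can all be removed at a cost in bias of the order of the minimax error. That order cannot be reduced, as we show in Section 4.

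**Proof of Theorem 1.** Two lemmas are needed. The first is a standard type of packing bound.

**Lemma 1.** *Suppose $\theta_1,\dots,\theta_N\in\Theta$ are more than $4\sqrt R$ apart and all lie within distance $r$ of a point $\theta_0$. Then $N\le\frac{16}{9}\exp(r^2/\tau^2)$.*

*Proof.* Choose $R'>R$ so that the points are more than $4\sqrt{R'}$ apart, and an estimator $T$ with maximum risk at most $R'$. The events $A_i=\{\|T-\theta_i\|\le2\sqrt{R'}\}$ are disjoint, and $P_{\theta_i}(A_i)\ge3/4$. The likelihood ratio $dP_{\theta_i}/dP_{\theta_0}$ has second moment $\exp(\|\theta_i-\theta_0\|^2/\tau^2)$ under $P_{\theta_0}$. By Cauchy–Schwarz, $9/16\le P_{\theta_0}(A_i)\exp(r^2/\tau^2)$. Now sum over $i$. □

**Lemma 2.** *For every $\theta\in\Theta$, $\ \{E_\theta\|F(X)-\theta\|^2\}^{1/2}\le260\sqrt R/\delta$.*

*Proof.* If $\Theta$ has diameter at most $4\sqrt R$, then $\mathcal N$ is a single point, $F$ is constant and the claim is immediate. Otherwise, by convexity, $\Theta$ contains pairs of points whose distance exceeds $4\sqrt R$ by arbitrarily little. Lemma 1, with $\theta_0$ their midpoint, gives $4R/\tau^2\ge\log(9/8)$. Hence

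$$\tau^2\le34R. \tag{3.1}$$

Fix $u\in\mathcal N$, and let $N_u(r)$ be the number of points of $\mathcal N$ within $r$ of $u$. The contraction $v\mapsto u+(\gamma/5)(v-u)$ carries these to points of $\Theta$ that are more than $4\sqrt R$ apart and within $\gamma r/5$ of $u$. With $a=\gamma^2/2\tau^2$, Lemma 1 yields

$$N_u(r)\le2\exp(\gamma^2r^2/25\tau^2)\le2e^{ar^2/2}.$$

The normal tail bound and a union bound now give

$$P(u+\tau Z\notin C_u)\le\sum_{v\ne u}e^{-a\|v-u\|^2}\le\int_{\eta^2}^\infty ae^{-as}N_u(\sqrt s)\,ds\le4e^{-a\eta^2/2}=4e^{-100R/\tau^2}.$$

By (3.1), this is less than $1/2$.

Let $f(z)$ be the distance from $u+\tau z$ to $C_u$. This function is $\tau$-Lipschitz, so $\operatorname{Var}f(Z)\le\tau^2$. It vanishes with probability at least $1/2$, so $(Ef)^2\le Ef^2/2$. Therefore $Ef^2\le2\tau^2\le68R$.

Given $\theta$, choose $u\in\mathcal N$ within $\eta$ of it. By (2.1),

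$$\|F(\theta+\tau Z)-\theta\|\le\eta+(1+\delta)\operatorname{dist}(\theta+\tau Z,C_u)\le3\eta+2f(Z).$$

The root mean square of the right side is at most $240\sqrt R/\delta+2\sqrt{68R}\le260\sqrt R/\delta$. □

We can now prove (ii). Since $F(X)\in\Theta$,

$$\|E_\theta T_g-\theta\|\le E_\theta\|g(F(X))-F(X)\|+E_\theta\|F(X)-\theta\|\le b+260\sqrt R/\delta .$$

The map $g$ is Lipschitz on the convex set $\Theta$, so $g\circ F$ is Lipschitz. At almost every $x$ the map $F$ is differentiable, with Jacobian of operator norm at most $1+\delta$. At such points,

$$\|\nabla(g\circ F)(x)\|_F^2=\|\nabla g(F(x))\nabla F(x)\|_F^2\le(1+\delta)^2d .$$

Applying the Poincaré inequality to each coordinate of $g(F(\theta+\tau Z))$ and summing gives the variance bound.

For (i), let $g(\theta)=E_\theta T$ and fix $\theta\in\Theta$. Then

$$g(\theta+x)=E[T(\theta+\tau Z)L_x],\qquad L_x=\exp\{\langle Z,x\rangle/\tau-\|x\|^2/2\tau^2\}. \tag{3.2}$$

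The variable $T(\theta+\tau Z)$ is square integrable, and $x\mapsto L_x$ is smooth as a map into $L^2$. So $g$ is defined and continuously differentiable on all of $\mathbb R^n$, and $\tau\,\partial_jg(\theta)=E[\{T-g(\theta)\}Z_j]$. Bessel's inequality gives $\tau^2\|\nabla g(\theta)\|_F^2\le V(T)$. Since $g$ is admissible in (1.3), part (i) follows. □

Now let $\Theta$ and $\tau$, and with them $R$, $D$ and $V^*$, vary with $n$. Call a sequence of estimators *rate optimal* if its maximum risk is $O(R)$.

**Corollary.** *Consider any sequence of problems as in Theorem 1 with $R>0$.*

*(i) If $b/\sqrt R\to\infty$, there is a sequence $b'\sim b$ with $V^*(b')\le(1+o(1))\tau^2D(b)$, while $V^*(b)\ge\tau^2D(b)$.*

*(ii) Rate-optimal estimators with $V(T)=o(R)$ exist if and only if $\tau^2D(C\sqrt R)=o(R)$ for some constant $C$.*

*Proof.* For (i), take $\delta=(\sqrt R/b)^{1/2}$ for large $n$. For (ii), a rate-optimal estimator has $B(T)\le C\sqrt R$ for some $C$, so necessity follows from Theorem 1(i). Sufficiency follows from Theorem 1(ii) with $\delta=1$. □

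We turn to (1.2). It says that the variance accounts for the fraction $2p/(2p+1)$ of the mean squared error. This fraction is also the exponent of the rate $n^{-2p/(2p+1)}$. One half of this coincidence is general, and requires neither normality nor convexity.

Let the observations be independent and identically distributed with law $P_m$, where $m$ ranges over an arbitrary set. Let the target $\psi(m)$ lie in a separable Hilbert space. Examples are $m(t)$, or the whole curve, in (1.1) with a random design. Write $\mathit{mse}_m=\mathit{Bias}_m^2+\mathit{Var}_m$ for the risk under squared norm loss, and $R_n$ for the minimax risk with $n$ observations, assumed finite for large $n$.

**Theorem 2.** *(i) For every square-integrable estimator $T$ based on $n$ observations and every $N\ge n$,*

$$\sup_m\Big\{\mathit{Bias}_m^2(T)+\frac nN\mathit{Var}_m(T)\Big\}\ge R_N. \tag{3.3}$$

*(ii) Suppose $\liminf n^rR_n>0$ for some $0<r<1$, and $\sup_m\mathit{mse}_m(T_n)\sim R_n$. Then, along a subsequence of sample sizes, there are $m_n$ such that*

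$$\mathit{mse}_{m_n}(T_n)\sim R_n,\qquad \mathit{Var}_{m_n}(T_n)\le\Big(\frac r{1-r}+o(1)\Big)\mathit{Bias}^2_{m_n}(T_n).$$

*If $n^rR_n$ has a finite positive limit, this holds along the whole sequence.*

For $r=2p/(2p+1)$ the factor is $2p$, so (1.2) persists as an inequality. Only a lower bound on the minimax rate is needed for the subsequence statement.

The factor cannot be lowered. Suppose independent copies of a signal in white noise are observed, with the signal in a Sobolev ellipsoid of order $p$. The asymptotically minimax linear filter of Pinsker (1980) has constant variance, and the ratio of this variance to $R_n$ tends to

$$\int_0^1(1-x^p)^2dx\Big/\int_0^1(1-x^p)\,dx=\frac{2p}{2p+1}.$$

Part (i) also shows that a rate-optimal estimator cannot have negligible bias when $R_n\asymp n^{-r}$ with $0<r<1$. Taking $N=kn$ bounds its worst-case squared bias below by $(ck^{-r}-C/k)n^{-r}$, and the coefficient is positive for large $k$.

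**Proof of Theorem 2.** We use subsample averaging, a familiar means of reducing variance (cf. Bühlmann and Yu, 2002). Given $N$ observations, let $U$ be the average of $T$ over all ordered $n$-tuples of distinct observations. Then $U$ has the same mean as $T$. The variance inequality for $U$-statistics (Hoeffding, 1948), applied to each coordinate, states that $\mathit{Var}_m(U)\le(n/N)\mathit{Var}_m(T)$. Since $\sup_m\mathit{mse}_m(U)\ge R_N$, we obtain (3.3).

For (ii), fix $c>1$ and put $N=\lceil cn\rceil$. Then $\limsup R_N/R_n\ge c^{-r}$. Otherwise $N^rR_N\le\rho\,n^rR_n$ for some $\rho<1$ and all large $n$, and iteration would contradict $\liminf n^rR_n>0$. Pass to a subsequence on which $R_N/R_n\ge c^{-r}-o(1)$.

Choose $m_n$ at which the expression in braces in (3.3) is at least $R_N-R_n/n$. Put $e_n=\mathit{mse}_{m_n}(T_n)/R_n$ and $v_n=\mathit{Var}_{m_n}(T_n)/R_n$. Then

$$e_n\le1+o(1),\qquad e_n-(1-n/N)v_n\ge c^{-r}-o(1).$$

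Thus $\liminf e_n\ge c^{-r}$ and $\limsup v_n\le(1-c^{-r})/(1-c^{-1})$. As $c\downarrow1$ these bounds tend to $1$ and $r$. A diagonal choice gives $e_n\to1$ and $\limsup v_n\le r$, which is the assertion. If $n^rR_n$ converges, then $R_N/R_n\to c^{-r}$ for each $c$ and no subsequence is needed. □

## 4. PERFORMANCE OVER PARTICULAR CLASSES

We return to the normal model, which is unchanged by an orthogonal change of coordinates. For $s>0$ let $\chi_s$ be the odd function with derivative $\min\{1,(|x|/s-1)_+\}$. It is a smooth version of soft thresholding. It vanishes on $[-s,s]$ and satisfies $|\chi_s(x)-x|\le\min(|x|,2s)$.

For classes invariant under changes of sign of the coordinates, $D$ is determined by the maximum of the ideal risk of Donoho and Johnstone (1994),

$$I(s)=\max_{\theta\in\Theta}\sum_i\min(\theta_i^2,s^2).$$

**Proposition 1.** *(i) If $\Theta$ contains the box $\{\theta:|\theta_i|\le a_i\text{ for all }i\}$, where $0\le a_i\le s$, then $D(b)\ge\|a\|^2/4s^2$ for $b\le\|a\|/4$.*

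*(ii) If $\Theta$ is compact, convex and invariant under sign changes, then*

$$D\big(2\sqrt{I(s)}\big)\le I(s)/s^2\le4D\big(\sqrt{I(s)}/4\big).$$

*Proof.* Let $U$ be uniform on the box and let $g$ be admissible in (1.3). The triangle and Poincaré inequalities give

$$\|a\|/\sqrt3=\{E\|U\|^2\}^{1/2}\le b+\{E\|g(U)-Eg(U)\|^2\}^{1/2}\le b+(2s/\pi)\sup_\Theta\|\nabla g\|_F .$$

Part (i) follows because $(\pi/2)(3^{-1/2}-1/4)>1/2$.

For the second inequality in (ii), apply (i) with $a_i=\min(|\theta_i|,s)$, where $\theta$ attains $I(s)$. For the first, let $g$ apply $\chi_s$ to each coordinate. Then $\|g(\theta)-\theta\|^2\le4I(s)$ and $\|\nabla g(\theta)\|_F^2\le\#\{i:|\theta_i|>s\}\le I(s)/s^2$. □

Take $s=\tau$ in part (ii). Theorem 1(i) gives $I(\tau)\le16R$, and Theorem 1(ii) then gives a rate-optimal estimator with variance at most $4I(\tau)$. Over these classes, any loss of rate from not having the oracle can be placed entirely in the bias.

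Next we consider the spatially inhomogeneous classes for which local bandwidths are intended. Let $n=2^J\ge2$. Arrange the coordinates as in a wavelet basis, with one coarse coefficient and levels $j=0,\dots,J-1$, where level $j$ is a vector $\theta_{j\cdot}$ of length $2^j$. Let $1\le q\le2$ and $\alpha=\beta+1/2-1/q>0$. Assume that, for positive constants $c_1$ and $c_2$,

(a) $\Theta$ contains every vector supported on a single level $j$ with $\|\theta_{j\cdot}\|_q\le c_12^{-j\alpha}$;

(b) every $\theta\in\Theta$ has $\|\theta_{j\cdot}\|_q\le c_22^{-j\alpha}$ for all $j$.

Besov bodies of smoothness $\beta$ and integrability index $q$ satisfy both conditions.

**Theorem 3.** *Put $k_1=b^{-1/\beta}$, $k_2=(\tau^{2-q}/b^2)^{1/(q\alpha)}$ and $k_3=b^{-1/\alpha}$. Under (a) and (b), for all $\tau>0$ and $0<b\le c_1/4$,*

$$V^*(b)\asymp\tau^2\min\{n,\ k_3,\ \max(k_1,k_2)\},\qquad D(b)\asymp\min(n,k_1).$$

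*Among affine estimators with $B(T)\le b$, the least variance is of order $\tau^2\min(n,k_3)$. The implied constants depend only on $\beta,q,c_1,c_2$.*

As an illustration, take the class $|m(t_1)|+\sum|m(t_{i+1})-m(t_i)|\le1$ with $\sigma$ fixed. In the Haar basis it satisfies (a) and (b) with $\beta=q=1$, $c_1=1/4$ and $c_2=1/2$. The least variances have the following orders.

| Bias | All estimators | Linear smoothers |
|---|---|---|
| $n^{-1/3}\le b\le1/16$ | $1/(nb)$ | $1/(nb^2)$ |
| $n^{-1/2}\le b\le n^{-1/3}$ | $1/(n^2b^4)$ | $1/(nb^2)$ |
| $0<b\le n^{-1/2}$ | $1$ | $1$ |

The curve has a corner at the balance point $b\asymp\sqrt R\asymp n^{-1/3}$. Undersmoothing past this point uses up the advantage of spatial adaptation, and none remains at $b=n^{-1/2}$.

If $b=\rho_n\sqrt R$ with $\rho_n\to0$ slowly, then $V^*(2b)/\tau^2D(b)\asymp\rho_n^{-3}\to\infty$. So the term of order $\sqrt R$ in (1.4) cannot be replaced by one of smaller order, even if $(1+\delta)^2$ is replaced by an arbitrary constant.

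**Proof of Theorem 3.** We start with the upper bounds. The estimator $X$ is unbiased with variance $n\tau^2$. For $N=2^{j_0}\le n$, retain the $N$ coordinates below level $j_0$ and set the rest to zero. Then $V=N\tau^2$ and $B^2\lesssim N^{-2\alpha}$, which gives the bound $\tau^2\min(n,k_3)$.

Alternatively, retain the same $N$ coordinates and soft threshold level $j_0+i-1$ at $is$ for $i\ge1$, where $s=\max(3\tau,N^{-\beta-1/2})$. Thresholds that grow with the level are used by Delyon and Juditsky (1996). Soft thresholding a coordinate with mean $x$ at $t$ gives squared bias at most $\min(x^2,t^2)\le t^{2-q}|x|^q$. By the Poincaré inequality, its variance is at most

$$\tau^2P(|x+\tau Z_1|>t)\le\tau^2\{(2|x|/t)^q+2e^{-t^2/8\tau^2}\}.$$

Summing and using (b), we find

$$B^2\lesssim s^{2-q}N^{-q\alpha}\lesssim\tau^{2-q}N^{-q\alpha}+N^{-2\beta},\qquad V/\tau^2\lesssim N+s^{-q}N^{-q\alpha}+N\sum_i2^ie^{-i^2}\lesssim N .$$

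Take $N$ to be a large multiple of $\max(k_1,k_2)$, or use $X$ if this exceeds $n$. This proves the upper bound for $V^*$.

For the lower bounds, take the largest level size $N$ with $c_1N^{-\beta}\ge4b$. By (a), that level contains a cube of half-side $c_1N^{-\beta-1/2}$. Theorem 1(i) and Proposition 1(i) give

$$V^*(b)/\tau^2\ge D(b)\ge N/4\gtrsim\min(n,k_1). \tag{4.1}$$

Since $D$ does not depend on $\tau$, letting $\tau\to0$ in the upper bound shows that $D(b)\asymp\min(n,k_1)$.

It remains to show that $V^*(b)\gtrsim\tau^2\min(n,k_2,k_3)$. The argument is related to the $\chi^2$ bounds of Derumigny and Schmidt-Hieber (2023). Put $a=\min(\tau,2b)$ and $M=\lceil4b^2/a^2\rceil\le8b^2/a^2$. Now let $N$ be the largest level size with $aM^{1/q}\le c_1N^{-\alpha}$. If there is none, then $\min(k_2,k_3)\lesssim1$ and (4.1) suffices. Otherwise $N\gtrsim\min(n,k_2,k_3)$. If $N<2M$, then

$$2b\le a\sqrt M\le c_1N^{-\alpha}M^{1/2-1/q}\le\sqrt2\,c_1N^{-\beta},$$

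so $N\lesssim\min(n,k_1)$ and (4.1) again suffices.

Suppose then that $N\ge2M$. Draw $M$ positions from this level without replacement. Let $\xi_l$ have the single nonzero entry $\pm a$ at the $l$th position, with independent fair signs, and let $U=\sum\xi_l\in\Theta$. If $B(T)\le b$ and $g(\theta)=E_\theta T$, then

$$M\,E\langle g(U),\xi_1\rangle=E\langle g(U),U\rangle\ge Ma^2-ba\sqrt M\ge Ma^2/2. \tag{4.2}$$

Condition on $\xi_2,\dots,\xi_M$, whose sum $x$ lies in $\Theta$. Then $\xi=\xi_1$ has a fair sign and a uniform position among $N'=N-M+1\ge N/2$ places. Put $W=E_\xi[\xi L_\xi]$, a function of $Z$ with mean zero. By (3.2),

$$E_\xi\langle g(x+\xi),\xi\rangle=E\langle T(x+\tau Z)-g(x),W\rangle\le\{V(T)\,E\|W\|^2\}^{1/2}.$$

With $\xi'$ an independent copy of $\xi$, and since $a\le\tau$,

$$E\|W\|^2=E\big[\langle\xi,\xi'\rangle e^{\langle\xi,\xi'\rangle/\tau^2}\big]=\frac{a^2\sinh(a^2/\tau^2)}{N'}\le\frac{2.4\,a^4}{\tau^2N}.$$

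Combining this with (4.2) gives $V(T)\ge\tau^2N/10$, as required.

Finally, let $T$ be affine with matrix $S$ and $B(T)\le b$. Let $e_i$ be a coordinate vector in a level whose size $N$ satisfies $c_1N^{-\alpha}\ge2b$. Comparing the biases at $\pm2be_i$ gives $S_{ii}\ge1/2$. Hence $V(T)=\tau^2\|S\|_F^2\gtrsim\tau^2\min(n,k_3)$. □

For the total variation class, every rate-optimal estimator has worst-case variance and squared bias of the same order. Our last example shows that convexity does not guarantee this, even up to logarithmic factors.

**Proposition 2.** *Fix $\sigma>0$ and $0<\kappa<1/2$. There are symmetric compact convex sets $\Theta\subset\mathbb R^n$, of constant diameter, for which $R\asymp n^{-\kappa}$ and a rate-optimal estimator has $V(T)=O(n^{\kappa-1})$.*

*Proof.* By rescaling we may take $\sigma=128$. Let $n$ be large, and put $k=\lceil n^{1-2\kappa}\rceil$, $N=2^k$ and $\mu=2\sqrt{k/n}\asymp n^{-\kappa}$. There are unit vectors $u_1,\dots,u_N$ with $|\langle u_i,u_j\rangle|\le\mu$ for $i\ne j$, because normalized random sign vectors fail this condition with probability at most $N^2e^{-n\mu^2/2}<1$. For any coefficients $c_i$,

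$$\Big|\ \big\|\textstyle\sum c_iu_i\big\|^2-\|c\|_2^2\ \Big|\le\mu\|c\|_1^2. \tag{4.3}$$

Let $\Theta$ be the convex hull of the points $\pm u_i$.

The least squares estimator satisfies $\|\hat\theta-\theta\|^2\le\tau\langle Z,\hat\theta-\theta\rangle\le2\tau\max_i|\langle Z,u_i\rangle|$. Hence $R\le2\tau\sqrt{2\log2N}\lesssim\mu$.

For the reverse bound put $M=\lfloor1/(8\mu)\rfloor$. A given $M$-subset of $\{1,\dots,N\}$ shares more than $M/2$ elements with at most a fraction $2^M(M/N)^{M/2}$ of all $M$-subsets. Greedy selection therefore gives at least $(N/4M)^{M/2}\ge e^{Mk/4}$ subsets $A$ with pairwise intersections of size at most $M/2$. By (4.3), the points $M^{-1}\sum_{i\in A}u_i$ have squared norms at most $2/M$ and squared distances at least $1/(2M)$. If $R<1/(32M)$, then Lemma 1 and $M^2\ge n/(1024k)$ would give

$$e^{Mk/4}\le2e^{2/(M\tau^2)}\le2e^{Mk/8},$$

which is false for large $n$. Thus $R\ge\mu/4$.

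Now define $g(\theta)=\sum_i\chi_{2\mu}(\langle\theta,u_i\rangle)u_i$. Write $\theta\in\Theta$ as $\sum a_iu_i$ with $\|a\|_1\le1$, so that $|\langle\theta,u_i\rangle-a_i|\le\mu$. Only indices with $|a_i|>\mu$ contribute to $g(\theta)$ or its Jacobian, and there are at most $1/\mu$ of them. Hence

$$\|\nabla g(\theta)\|_F^2\le\sum_{|a_i|,|a_j|>\mu}\langle u_i,u_j\rangle^2\le1/\mu+1 .$$

Also $\theta-g(\theta)=\sum c_iu_i$ with $\max|c_i|\le5\mu$ and $\|c\|_1\le6$. By (4.3), $\|\theta-g(\theta)\|^2\le66\mu$. Theorem 1(ii) with $\delta=1$ gives $B(T_g)^2=O(n^{-\kappa})$ and $V(T_g)=O(n^{\kappa-1})$. □

## 5. CONCLUSIONS

Both facts behind the rule of Eubank and Schucany have counterparts for arbitrary estimators. In normal regression over a closed convex class, the least variance at a given bias is $\sigma^2/n$ times the noise-free quantity $D$, in the sense of (1.4). The ratio (1.2) becomes the one-sided statement of Theorem 2. The two sides of the balance behave differently: at a nonparametric power rate the bias of a rate-optimal estimator cannot be negligible, while its variance can be.

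These results describe what is possible, and they do not supply a practical smoother. The first stage $F$ uses knowledge of the class and the noise level, and we have no efficient way to compute it. For biases below the minimax error we have matching bounds only for the classes of Theorem 3. That theorem shows that $D$ alone does not govern this range, and the problem for general convex classes remains open.

It would also be of interest to extend Theorem 1 to random designs and to density estimation. Theorem 2 already applies there, but the argument of Section 3 would need a substitute for the Gaussian Poincaré inequality.
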